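# Distributed Newton Optimization: A Two-Thirds Law for Step Size Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed Newton method of Marelli, Xu, Fu and Huang, the nodes of a network average their variables while tracking the global gradient and Hessian. Its authors tune a constant step size and predict the rate $\lambda^{1/2}$, where $\lambda$ is the rate of plain averaging. We ask how fast the method can be if the whole sequence of step sizes is free, but is chosen without knowing the objective. The answer is $\lambda^{2/3}$. First, we give one explicit sequence that converges at least this fast on every balanced network, from every initial point, for every smooth strongly convex global objective. Second, we show that no sequence has a better worst-case rate, even with negative or unbounded steps and strongly convex local functions. The limit is also typical. A bounded sequence that converges on all quadratic problems is no faster than $\lambda^{2/3}$ on almost all of them, for every undirected graph and almost every choice of lazy weights.

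## I. Introduction

In distributed optimization, the nodes of a network cooperate to minimize an average of functions, each known to one node. Second order methods based on average consensus let every node estimate the global curvature and take its own Newton step [2]. Marelli, Xu, Fu and Huang [1] proposed a method of this kind and asked which step size makes it fastest. We ask the same question for *sequences* of step sizes. Below, $\lambda$ is the second largest eigenvalue modulus of the weight matrix. Earlier work can be sorted by three criteria.

The first is whether the step size is constant. When $\lambda$ is itself an eigenvalue, the approximate analysis in [1] gives the step $1-\sqrt\lambda$ and the rate $\lambda^{1/2}$. For first order gradient tracking, the best worst-case rates with constant steps are found in [3]. In centralized optimization, varying steps can be much faster than constant ones [4], [5]. Hence such results do not determine how fast a method can be made.

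The second is the number of consensus rounds between optimization steps. This number grows with time in [6]–[8]. The work closest to ours is that of Liu, Zhang, So and Ling [9]. Their Newton method, which also compresses Hessians, averages the variables and the gradient estimates $m$ times per iteration. They prove a local contraction factor $\lambda^{m/2}$, so the exponent is again $1/2$.

The third is whether the guarantee is local or global. In [1] the two cases have separate step size rules. In [9], small steps are followed by unit steps once the iterates are close enough to the solution. We borrow this combination of damped and unit steps, and the growing consensus phases of [6]–[8].

We prove the following for the unmodified recursion of [1].

1. Unit steps separated by growing gaps give the local rate $\lambda^{2/3}$, however different the local Hessians are.
2. A second fixed sequence gives the same rate globally. It uses no constants of the network or the objective, and no switching test.
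3. No sequence improves on $\lambda^{2/3}$ in the worst case.
4. Sequences that converge on all quadratic problems obey this limit on almost every problem. This holds on every vertex-transitive network and, for bounded steps, for almost all lazy weights on any connected undirected graph.

To our knowledge, both the exponent $2/3$ and the lower bounds are new. The latter use the subharmonicity of growth rates in a complex parameter, an idea that goes back to Herman [10]. They concern this recursion, and do not apply to methods that change the messages or the mixing, such as [2] or [11].

Section II states the problem. Sections III and IV give the two sequences, and Sections V and VI the lower bounds. Section VII treats an example and Section VIII concludes.

## II. Problem statement

**Notation 1.** Bold letters stack node variables, as in $\mathbf x=\mathrm{col}(x^1,\dots,x^I)$. The average is $\bar x$, and $\tilde{\mathbf x}=\mathbf x-\mathbf 1\otimes\bar x$. We put $A=\frac1I\mathbf 1\mathbf 1^\top$, $\mathbf A=A\otimes\mathbf I_N$, $\mathbf W=W\otimes\mathbf I_N$ and $\mathrm j=\sqrt{-1}$. The letter $C$ denotes constants that may change between occurrences.

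A network has $I\ge2$ nodes and a doubly stochastic, primitive weight matrix $W=[w^{i,j}]$, which need not be symmetric. The spectral radius $\lambda$ of $W-A$ is then less than one. Node $i$ knows $f^i:\mathbb R^N\to\mathbb R$, and we seek a minimizer $x_\star$ of $f=\frac1I\sum_if^i$. The method of [1] is

$$
\begin{aligned}
x^i_{k+1}&=\sum_jw^{i,j}x^j_k-\alpha_kB(H^i_k)^{-1}g^i_k,\\
g^i_{k+1}&=\sum_jw^{i,j}\big[g^j_k+\nabla f^j(x^j_{k+1})-\nabla f^j(x^j_k)\big],\\
H^i_{k+1}&=\sum_jw^{i,j}\big[H^j_k+\nabla^2f^j(x^j_{k+1})-\nabla^2f^j(x^j_k)\big].
\end{aligned}\tag{1}
$$

Here $B$ raises every eigenvalue below $\beta^{-1}$ to $\beta^{-1}$. It is the Frobenius projection onto $\{H\succeq\beta^{-1}\mathbf I\}$, so it is nonexpansive.

A state is *consistent* if the $H^i$ are symmetric and

$$\sum_ig^i=\sum_i\nabla f^i(x^i),\qquad\sum_iH^i=\sum_i\nabla^2f^i(x^i).$$

The recursion preserves consistency. The standard initialization $g^i_1=\nabla f^i(x^i_1)$, $H^i_1=\nabla^2f^i(x^i_1)$ is consistent. So is the equilibrium $x^i=x_\star$, $g^i=0$, $H^i=H_\star:=\nabla^2f(x_\star)$.

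A *schedule* is a real sequence $(\alpha_k)$, common to all nodes and chosen before the objective. The *rate* of a trajectory is

$$\limsup_{k\to\infty}\|\mathbf x_k-\mathbf 1\otimes x_\star\|^{1/k}.$$

Our problem is to find the smallest rate that a schedule can guarantee.

## III. A schedule for fast local convergence

### A. The proposed schedule

There are three errors to remove: the error of $\bar x$, the disagreement of the gradient estimates, and the disagreement of the variables. A unit step passes them around a loop. Correcting $\bar x$ changes the local gradients unequally. Unequal gradient estimates separate the variables. Separated variables bias the average gradient, and hence $\bar x$.

Consensus damps only the two disagreements. An error travelling around the loop is therefore damped two thirds of the time. We now make this precise.

A *cycle of length $T$* is one step with $\alpha=1$ followed by $T-1$ steps with $\alpha=0$.

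**Assumption 1.** We have $\nabla f(x_\star)=0$ and $H_\star\succeq\beta^{-1}\mathbf I$, and each $\nabla^2f^i$ is Lipschitz near $x_\star$.

**Theorem 1.** *Use successive cycles of lengths $1,2,3,\dots$. Under Assumption 1, every trajectory starting at a consistent state close enough to the equilibrium has rate at most $\lambda^{2/3}$.*

### B. Analysis of one cycle

**Notation 2.** Fix $\lambda<\sigma_0<\sigma<1$. On each space of arrays with zero average, choose a norm $|\cdot|$ in which $\mathbf W$ contracts by $\sigma_0$. For a large constant $K\ge1$, let

$$a=\|\bar x-x_\star\|,\qquad b=|\tilde{\mathbf x}|,\qquad c=|\tilde{\mathbf g}|+|\tilde{\mathbf H}|+Kb,\qquad\theta=a+c.$$

A prime denotes the value after one step.

**Lemma 1.** *Under Assumption 1, consider a consistent state with $\theta$ small enough, and let $0\le\alpha\le1$. Then*

$$c'\le\sigma c+C\alpha\theta,\qquad\theta'\le C\theta.\tag{2}$$

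*If $\alpha=0$, then $a'=a$ and $b'\le\sigma b$. If $\alpha=1$, then*

$$a'\le C(b+\theta^2),\qquad b'\le C(c+\theta^2).\tag{3}$$

*Proof.* Consistency gives

$$\|\bar g-\nabla f(\bar x)\|\le Cb,\qquad\|g^i-\nabla f(\bar x)\|\le Cc,\qquad\|H^i-H_\star\|_{\mathrm F}\le C\theta.\tag{4}$$

Hence $d^i=B(H^i)^{-1}g^i$ is $O(\theta)$. Since $\mathbf x'-\mathbf x=(\mathbf W-\mathbf I)\tilde{\mathbf x}-\alpha\mathbf d$, we obtain

$$b'\le\sigma_0b+C\alpha\theta,\qquad|\tilde{\mathbf g}'|+|\tilde{\mathbf H}'|\le\sigma_0(|\tilde{\mathbf g}|+|\tilde{\mathbf H}|)+C_1b+C\alpha\theta,$$

with $C_1$ independent of $K$. Take $K\ge C_1/(\sigma-\sigma_0)$. Together with $\bar x'=\bar x-\alpha\bar d$, this gives (2) and the claims for $\alpha=0$.

As $B(H_\star)=H_\star$, we have $\|B(H^i)^{-1}-H_\star^{-1}\|\le C\theta$. Thus $d^i=H_\star^{-1}g^i+O(\theta^2)$. Also $\nabla f(\bar x)=H_\star(\bar x-x_\star)+O(a^2)$. Therefore

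$$\bar d=\bar x-x_\star+O(b+\theta^2),\qquad\tilde{\mathbf d}=O(c+\theta^2),$$

which gives (3). ∎

In particular, $\theta$ grows during a cycle by at most a constant factor, whatever the length. Define

$$q_T=\sigma^{T/3},\qquad V_T=a+q_T^{-2}b+q_T^{-1}c,$$

and note that $\theta\le V_T\le2q_T^{-2}\theta$.

**Lemma 2.** *There are constants $C_0,T_0$ such that, if $T\ge T_0$ and $V_T\le q_T^2$ at the start of a cycle of length $T$, then the value at its end satisfies*

$$V_T^+\le C_0q_T^2V_T\le V_T.$$

*Proof.* Write $q=q_T$ and $V=V_T$. Lemma 1 gives

$$a^+\le C(b+\theta^2),\qquad b^+\le Cq^3(c+\theta^2),\qquad c^+\le Cq^3\theta.$$

We have $b\le q^2V$, $c\le qV$, $\theta\le V$ and $\theta^2\le q^2V$. So each of $a^+$, $q^{-2}b^+$ and $q^{-1}c^+$ is at most $Cq^2V$. ∎

*Proof of Theorem 1.* Let $v_T$ be the value of $V_T$ at the start of the cycle of length $T$. Enlarge $T_0$ so that $C_0q_{T_0}^2\le\sigma^{4/3}$. Since $V_{T+1}\le\sigma^{-2/3}V_T$, for $T\ge T_0$ the bound $v_T\le q_T^2$ implies

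$$v_{T+1}\le C_0\sigma^{-2/3}q_T^2v_T\le q_{T+1}^2.$$

By (2), the bound holds at $T_0$ if the initial state is close enough to the equilibrium. Then $v_T\le C^T\sigma^{T^2/3}$. During this cycle $k=T^2/2+O(T)$, so

$$\theta_k\le\sigma^{2k/3}\exp\big(O(\sqrt k)\big).$$

The neighborhood was chosen for one value of $\sigma$. However, the error now decays exponentially in $T^2$. For any other $\sigma\in(\lambda,1)$, the bound $v_T\le q_T^2$ therefore holds for all large $T$, and the same argument applies. Let $\sigma\downarrow\lambda$. ∎

**Remark 1.** Repeating a cycle of fixed length $T\ge T_0$ gives a local rate of at most $C_0^{1/T}\sigma^{2/3}$. Thus periodic schedules come arbitrarily close to $\lambda^{2/3}$.

## IV. A schedule for global convergence

We now use the hypotheses of the global result in [1]. The local functions need not be convex.

**Assumption 2.** On all of $\mathbb R^N$, we have $\nabla^2f\succeq\beta^{-1}\mathbf I$ and $\|\nabla^2f^i\|\le\gamma$, and each $\nabla^2f^i$ is Lipschitz.

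**Theorem 2.** *Divide time into epochs $m=1,2,\dots$. In epoch $m$, take $m^4$ steps of size $1/m$, followed by $m^2$ cycles of length $m^3$. Under Assumption 2, on every network and from every consistent initial state, the rate is at most $\lambda^{2/3}$.*

Under Assumption 2, the proof of Lemma 1 is valid at every consistent state. It remains to control the small steps.

**Lemma 3.** *For each consistent initial state there are $\bar\alpha,\kappa,C>0$ such that, along the trajectory, any $n$ consecutive steps of a common size $\alpha\in(0,\bar\alpha]$ multiply $\theta$ by at most $C\exp(-\kappa\alpha n)$.*

*Proof.* The sequence $\tilde{\mathbf H}_k$ is the output of a stable filter with bounded input, and $\|\bar H_k\|\le\gamma$. Hence $P=\frac1I\sum_iB(H^i)^{-1}$ satisfies $C^{-1}\mathbf I\preceq P\preceq\beta\mathbf I$ at all times. By (4),

$$\bar x'=\bar x-\alpha P\nabla f(\bar x)+O(\alpha c).$$

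The function $\varphi(x)=\sqrt{f(x)-f(x_\star)}$ is comparable to $\|x-x_\star\|$. It satisfies $2\beta^{-1}\varphi^2\le\|\nabla f\|^2\le2\gamma\varphi^2$, so it is Lipschitz. For small $\alpha$,

$$f(\bar x-\alpha P\nabla f(\bar x))\le f(\bar x)-\tfrac{\alpha}{2C}\|\nabla f(\bar x)\|^2.$$

Write $\varphi=\varphi(\bar x)$. With (2), we obtain for some $\kappa>0$

$$\varphi'\le(1-2\kappa\alpha)\varphi+C\alpha c,\qquad c'\le\sigma c+C\alpha(\varphi+c).$$

Let $\eta=\kappa/C$. For small $\alpha$ this gives $\varphi'+\eta c'\le(1-\kappa\alpha)(\varphi+\eta c)$. Finally, $\varphi+\eta c$ is comparable to $\theta$. ∎

*Proof of Theorem 2.* Let $\Theta_m$ be the value of $\theta$ at the start of epoch $m$. Each cycle multiplies $\theta$ by at most $C$. For large $m$, Lemma 3 gives

$$\Theta_{m+1}\le C^{m^2+1}\exp(-\kappa m^3)\Theta_m.$$

Hence $\log\Theta_m\le-\kappa m^4/4+O(m^3)$.

Put $T=m^3$. For large $m$, the first cycle of epoch $m$ therefore starts with $V_T\le Cq_T^{-2}\Theta_m\le q_T^2$. Lemma 2 applies to all $m^2$ cycles, and

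$$\Theta_{m+1}\le(C_0q_T^2)^{m^2}Cq_T^{-2}\Theta_m=\sigma^{2m^5/3}\exp\big(O(m^3)\big)\Theta_m.$$

Thus $\Theta_m\le\sigma^{m^6/9}\exp(O(m^5))$. Within epoch $m$ we have $\theta_k\le C^{m^2+1}\Theta_m$ and $k=m^6/6+O(m^5)$. Consequently $\theta_k\le\sigma^{2k/3}\exp(O(k^{5/6}))$ for every $\sigma\in(\lambda,1)$. ∎

## V. Optimality in the worst case

### A. State-space representation

Let the $f^i$ be quadratic and satisfy Assumption 1. Start with $H^i_1=H_\star$, so that $H^i_k=H_\star$ for all $k$. Put

$$M^i=H_\star^{-1/2}\nabla^2f^iH_\star^{-1/2},\qquad\mathbf M=\mathrm{diag}(M^1,\dots,M^I).$$

The possible $\mathbf M$ form the affine space $\mathcal M_N$ of block diagonal matrices whose symmetric blocks average to $\mathbf I_N$. Allowing complex symmetric blocks gives $\mathcal M_N^{\mathbb C}$.

Replace $x^i$ by $H_\star^{1/2}(x^i-x_\star)$ and $g^i$ by $H_\star^{-1/2}g^i$, and let $\mathbf z=\mathbf M\mathbf x-\mathbf g$. Consistency becomes $\mathbf A\mathbf z=0$, and (1) becomes

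$$\mathbf x'=(\mathbf W-\alpha\mathbf M)\mathbf x+\alpha\mathbf z,\qquad\mathbf z'=\mathbf W\mathbf z+(\mathbf I-\mathbf W)\mathbf M\mathbf x'.\tag{5}$$

For general objectives, (5) is the linearization used in [1] to measure local convergence.

**Notation 3.** Let $\Gamma(\alpha)$ be the map (5) on $\{(\mathbf x,\mathbf z):\mathbf A\mathbf z=0\}$, and let

$$\Phi_k=\Gamma(\alpha_k)\cdots\Gamma(\alpha_1),\qquad\varrho(W,\mathbf M)=\limsup_k\|\Phi_k\|^{1/k}.$$

Let $r(W,\mathbf M)$ be the largest rate of a trajectory of (5). It is attained from all initial states outside a proper subspace.

The variable $\mathbf z$ is the output of a filter with spectral radius $\lambda$, driven by $\mathbf x$. Hence

$$r\le\varrho\le\max\{r,\lambda\}.\tag{6}$$

Put $\omega=\sqrt{I-1}$ and $u^\circ=(\omega,-1/\omega,\dots,-1/\omega)^\top$. Call a complex vector $u$ *reciprocal* if its entries are nonzero and $\sum_i1/u_i=0$. The next lemma isolates the three errors of Section III.

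**Lemma 4.** *Let $W$ be a complex matrix with $W\mathbf 1=\mathbf 1$ and $\mathbf 1^\top W=\mathbf 1^\top$, for which $1$ is a simple eigenvalue. Let $Wu=\mu u$ with $\mu\ne1$. Suppose that either*

- *(i) $u=u^\circ$ and $D^i=u_i\mathbf I_N$; or*
- *(ii) $u$ is reciprocal, $N=2$, and $D^i=u_iv_+v_+^\top+u_i^{-1}v_-v_-^\top$, where $v_\pm=(1,\pm\mathrm j)^\top/\sqrt2$.*

*Let $\mathbf D=\mathrm{diag}(D^1,\dots,D^I)$. Then $\mathbf M=\mathbf I+h\mathbf D$ lies in $\mathcal M_N^{\mathbb C}$, and the maps $\Gamma(\alpha)$ share an invariant subspace of dimension three. Their determinant on it is $\mu p_\alpha(h)$, where*

$$p_\alpha(h)=(1-\alpha)(\mu-\alpha-\alpha\tau h)-\alpha^2h^2\tag{7}$$

*for a real constant $\tau$. If also $N=2$ and $W=W^\top$, the sixth exterior power satisfies*

$$\|\wedge^6\Phi_k\|\ge\prod_{l\le k}|\mu p_{\alpha_l}(h)|^2.\tag{8}$$

*Proof.* We have $\sum_iu_i=0$, so $\sum_iD^i=0$. In case (i), take $\mathbf e=\mathbf 1\otimes v$ and $\mathbf u=u\otimes v$ for any $v\ne0$, and $\tau=\omega-1/\omega$. In case (ii), take $\mathbf e=\mathbf 1\otimes v_-$, $\mathbf u=u\otimes v_+$ and $\tau=0$, noting that $v_\pm^\top v_\pm=0$ and $v_+^\top v_-=1$.

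In both cases $\mathcal V=\mathrm{span}(\mathbf e,\mathbf u)$ is invariant under $\mathbf W$ and $\mathbf D$, which act on it as

$$\begin{bmatrix}1&0\\0&\mu\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}0&1\\1&\tau\end{bmatrix}.\tag{9}$$

So $\{\mathbf x\in\mathcal V,\ \mathbf z\in\mathrm{span}(\mathbf u)\}$ is invariant under (5). The two successive updates in (5) are block triangular, with determinants $p_\alpha(h)$ and $\mu$.

For (8), it suffices to find a second copy of this action in a block triangular form of $\Gamma$. Then $\Phi_k$ has six eigenvalues whose product has the stated modulus. In case (i), use two independent vectors $v$.

In case (ii), $\mathbf W$ and $\mathbf D$ are symmetric. So the complement $\mathcal V^\perp$ for the bilinear form $\mathbf y^\top\mathbf x$ is invariant. It contains $\mathcal V$, because $v_\pm^\top v_\pm=0$ and $\mathbf 1^\top u=0$. The quotient $\mathbb C^{2I}/\mathcal V^\perp$ is dual to $\mathcal V$ and again carries the matrices (9). Since $\mathbf A$ is a polynomial in $\mathbf W$, the flag $\mathcal V\subseteq\mathcal V^\perp$ induces the required triangular form. ∎

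### B. The lower bound

A zero step contracts volume in this subspace by $|\mu|^2$, or $|\mu|^{2/3}$ per dimension. We show that no schedule does appreciably better for all $h$ at once.

**Theorem 3.** *Let $0<\lambda<1$ and $W=\lambda\mathbf I+(1-\lambda)A$, with $I$ so large that $\delta:=7(I-1)^{-1/5}<\lambda^2-\lambda^3$. For every schedule there is a scalar quadratic problem, with all $M^i\in[1/2,I]$, such that*

$$r(W,\mathbf M)\ge(\lambda^2-\delta)^{1/3}.$$

*Proof.* Use Lemma 4(i) with $N=1$, $\mu=\lambda$ and $0\le h\le R:=\omega/2$. Then $M^i\in[1/2,I]$. Let $\varrho_\star$ be the supremum of $\varrho$ over these problems, which we may assume finite. The polynomial $Q_k=\prod_{l\le k}p_{\alpha_l}$ has degree at most $2k$. Comparing determinants with norms gives

$$\limsup_k|Q_k(h)|^{1/k}\le\varrho_\star^3/\lambda\qquad(0\le h\le R).$$

At an imaginary value of $h$, no real step can reduce volume much more than a zero step. Indeed, for all real $\alpha$ and $y>0$,

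$$\mathrm{Re}\,p_\alpha(\mathrm jy)=\lambda-(1+\lambda)\alpha+(1+y^2)\alpha^2\ge\lambda-y^{-2}.\tag{10}$$

Take $y=R^{1/5}$ and $\epsilon=R^{-2/5}$, so that $5\epsilon<\delta$. Lemma 8 in Appendix A gives

$$\lambda-\epsilon\le\frac{\varrho_\star^3}{\lambda}\exp(4\epsilon).$$

Hence $\varrho_\star^3\ge\lambda^2-5\epsilon>\lambda^2-\delta>\lambda^3$, and (6) finishes the proof. ∎

Letting $I\to\infty$ and using Theorem 2 solves the problem of Section II.

**Corollary 1.** *Fix $\lambda\in(0,1)$. Consider the worst rate of a schedule over all networks with this $\lambda$, all objectives satisfying Assumption 2, and all consistent initial states. Its minimum over schedules is exactly $\lambda^{2/3}$. The same is true if the networks are undirected and every $f^i$ is a strongly convex quadratic.*

**Remark 2.** Theorem 3 also holds with the standard initialization, provided $\alpha_1,\alpha_2\notin\{1,\lambda\}$. Scale $f$ so that $B$ is inactive. Every $(\mathbf x_1,\mathbf z_1)$ is obtained by choosing the initial points and the linear terms of the $f^i$. The normalized Hessian estimates are $1+\lambda^{k-1}hu_i$, and the subspace remains invariant. Up to a factor tending to one, (7) at time $k$ becomes

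$$(1-\alpha)\big(\lambda-\alpha-\tau h(\alpha-\lambda^k)\big)-h^2(\alpha-\lambda^{k-1})(\alpha-\lambda^k).$$

None of these polynomials vanishes identically, and (10) holds for large $k$. The proof applies after discarding finitely many factors and their zeros.

## VI. Optimality for almost every problem

Theorem 3 uses one family of networks and problems. We now show that the limit holds much more widely.

Call a schedule *safe* for $W$ if $r(W,\mathbf M)\le1$ for all $\mathbf M\in\mathcal M_1$. A schedule that converges on all quadratic problems, from all consistent states, is safe. Call $W$ *vertex-transitive* if the permutations commuting with it act transitively on the nodes. Examples are rings, tori and hypercubes with translation-invariant weights.

**Theorem 4.** *Let the schedule be safe for some network with a nonsingular weight matrix, and let $N\ge2$. Then*

$$r(W,\mathbf M)\ge\lambda^{2/3}\quad\text{for Lebesgue almost every }\mathbf M\in\mathcal M_N$$

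*in each of the following cases.*

- *(a) For every vertex-transitive network $W$, directed or not.*
- *(b) If the schedule is bounded: for every connected undirected graph, and almost every symmetric $W$ on it with all $w^{i,i}>1/2$.*

In (a), the schedule may be designed with full knowledge of $W$. In both cases, the schedule of Theorem 2 has rate exactly $\lambda^{2/3}$ almost everywhere.

Throughout this section the schedule is as in Theorem 4. We use the following bound for polynomials of degree at most $n$:

$$\int_0^1\log|Q(t)|\,dt\ge\log(\text{largest coefficient modulus of }Q)-Cn.\tag{11}$$

It follows by factoring $Q$, since $\int_0^1\log|t-\zeta|\,dt\ge\log(1+|\zeta|)-C$ for all complex $\zeta$.

**Lemma 5.** *We have*

$$S:=\sup_{R>0}\limsup_k\frac1k\sum_{l\le k}\log(1+R|\alpha_l|)<\infty.$$

*Hence, for each $\epsilon>0$, the times with $|\alpha_k|>\epsilon$ have density zero.*

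*Proof.* Let $W$ be the nonsingular network for which the schedule is safe. Take $N=1$, $D=\mathrm{diag}(u^\circ)$ and $\mathbf M=\mathbf I+hD$. By (5),

$$\det\Gamma(\alpha)=\det W\cdot\Delta_\alpha(h),\qquad\Delta_\alpha(h)=\det(W-\alpha\mathbf I-\alpha hD).$$

Safety and (6) give $\varrho\le1$ for all real $h$. By Lemma 8, for every $R$,

$$\limsup_k\frac1k\sum_{l\le k}\int_0^1\log|\Delta_{\alpha_l}(Rt)|\,dt\le-\log|\det W|.$$

Two coefficients of $t\mapsto\Delta_\alpha(Rt)$ have moduli $|\det(W-\alpha\mathbf I)|$ and $|\det D|(R|\alpha|)^I$. Use the first when $R|\alpha|\le1$ and the second otherwise. For large $R$, (11) bounds each integral below by $\log(1+R|\alpha_l|)-C$, with $C$ independent of $R$ and $l$. Thus $S<\infty$.

The upper density in question is at most $S/\log(1+R\epsilon)$ for every $R$, so it is zero. ∎

**Remark 3.** In particular, no nonzero constant step is safe for a nonsingular $W$. Any such step chosen from $W$ alone, including the offline rule of [1], diverges on some quadratic problem with a strongly convex sum.

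**Lemma 6.** *If $\mu\ne0$ in (7), then some $h\in[0,1]$ satisfies*

$$\limsup_k\prod_{l\le k}|p_{\alpha_l}(h)|^{1/k}\ge|\mu|.$$

*Proof.* Let $\psi_k=\frac1k\sum_{l\le k}\log|p_{\alpha_l}|$. The coefficients $(1-\alpha)(\mu-\alpha)$ and $\alpha^2$ are never both small. By (11), $\int_0^1\log|p_\alpha|$ is bounded below in $\alpha$. It tends to $\log|\mu|$ as $\alpha\to0$.

Lemma 5 therefore gives $\liminf_k\int_0^1\psi_k\ge\log|\mu|$. It also bounds the $\psi_k$ above, uniformly on $[0,1]$. By Fatou's lemma, $\int_0^1\limsup_k\psi_k\ge\log|\mu|$. ∎

The next lemma shows that one slow complex problem makes almost every real problem slow.

**Lemma 7.** *For every network $W$, every $\mathbf M_0\in\mathcal M_2^{\mathbb C}$ and every $N\ge2$, we have $\varrho(W,\mathbf M)\ge\varrho(W,\mathbf M_0)$ for almost every $\mathbf M\in\mathcal M_N$.*

*Proof.* The functions $\frac1k\log\|\Phi_k\|$ are plurisubharmonic on $\mathcal M_N^{\mathbb C}$. By Lemma 5 they are locally uniformly bounded above.

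For each $\mathbf M$, the map $\Gamma(0)$ is block triangular with spectral radius one. In a suitable norm, $\|\Gamma(\alpha)\|\le2(1+R|\alpha|)$ for some $R$ depending on $\mathbf M$. Thus $\log\varrho\le\log2+S$ on all of $\mathcal M_N^{\mathbb C}$.

By Lemma 9(i), $\varrho$ equals its supremum at almost every real point. Padding the blocks of $\mathbf M_0$ with $\mathbf I_{N-2}$ shows that this supremum is at least $\varrho(W,\mathbf M_0)$. ∎

*Proof of Theorem 4.* We may assume $\lambda>0$. By Lemma 7 and (6), it suffices to find one $\mathbf M_0\in\mathcal M_2^{\mathbb C}$ with $\varrho(W,\mathbf M_0)\ge\lambda^{2/3}$.

(a) By Lemma 10 in Appendix B, an eigenvalue $\mu$ of modulus $\lambda$ has a reciprocal eigenvector. Lemmas 4(ii) and 6 give an $\mathbf M_0$ with $\varrho^3\ge\lambda^2$.

(b) The case $I=2$ falls under (a), so let $I\ge3$. Let $E$ be the edge set, with signed incidence vectors $b_e$. For $w\in\mathbb C^E$ put

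$$L(w)=\sum_ew_eb_eb_e^\top,\qquad W(w)=\mathbf I-L(w).$$

Let $\mathcal P$ be the set of positive weights with all $w^{i,i}>1/2$. Let $\Omega\subset\mathbb C^E$ be the open set where $W(w)$, restricted to zero-sum vectors, has a simple eigenvalue $\mu(w)$ and all its other eigenvalues have modulus below $\min\{1,|\mu(w)|\}$. On $\Omega$, the function $\mu$ is holomorphic and nonzero. On $\mathcal P\cap\Omega$ it equals $\lambda$, because $W$ is positive definite there.

By Lemma 11, one component $\Omega_0$ of $\Omega$ contains almost all of $\mathcal P$. It also contains a point $w_0$ at which Lemma 4 applies to $\mu(w_0)$. On $\Omega_0\times\mathcal M_2^{\mathbb C}$, consider

$$\psi=\limsup_k\Big(\frac1k\log\|\wedge^6\Phi_k\|-4\log|\mu(w)|\Big).$$

The terms are plurisubharmonic and locally uniformly bounded above.

The six dominant eigenvalues of $\Gamma(0)$ are $1,1,\mu,\mu,\mu,\mu$. At each point, and for each $\epsilon>0$, there is thus a norm in which

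$$\|\wedge^6\Gamma(\alpha_k)\|\le(|\mu|^4+\epsilon)(1+C|\alpha_k|).$$

Here we used that the schedule is bounded. Boundedness and Lemma 5 also give $\frac1k\sum_{l\le k}|\alpha_l|\to0$. So $\psi\le0$ everywhere.

By (8) and Lemma 6, $\psi\ge0$ at some point with $w=w_0$. Lemma 9(ii) now gives $\psi=0$ at almost every real point. At such points with $w\in\mathcal P$, the bound $\|\wedge^6\Phi_k\|\le\|\Phi_k\|^6$ yields $\varrho^6\ge\lambda^4$. By Fubini's theorem, the required $\mathbf M_0$ exists for almost every $w\in\mathcal P$. ∎

## VII. An example

The subsystem of Lemma 4 occurs in the target localization problem of [1], where $f^i(x)=(\|x-s^i\|^2-y^i)^2$. Suppose that the measurements $y^i$ are exact, and that sensor $s^i$ lies at unit distance from the target with bearing $\pi i/I$. Then

$$M^i=\mathbf I_2+\begin{bmatrix}\cos\vartheta_i&\sin\vartheta_i\\\sin\vartheta_i&-\cos\vartheta_i\end{bmatrix},\qquad\vartheta_i=\frac{2\pi i}{I}.$$

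On any circulant network, this is Lemma 4(ii) with $u_i=\exp(-\mathrm j\vartheta_i)$ and $h=1$. Take as coordinates the average error, the variable disagreement and the gradient disagreement. A cycle of length $T$ acts on the invariant subspace as

$$\begin{bmatrix}0&-1&0\\0&\mu^T&-\mu^{T-1}\\-\mu^T&-\mu^T\big(1+T(1-\mu)\big)&\mu^{T-1}(T-1)(1-\mu)\end{bmatrix}.$$

The entries $(3,1)$, $(2,3)$ and $(1,2)$ form the loop of Section III. Their product is the determinant, $-\mu^{2T-1}$.

The directed ring of 30 nodes used in [1] has $\lambda=|\mu|\approx0.9842$. The analysis there selects $\alpha_\star=6.117\times10^{-3}$ and predicts the rate $1-\alpha_\star$, or about 375 iterations per decimal digit. Theorem 1 guarantees the local rate $\lambda^{2/3}\approx0.9894$, or asymptotically 217 iterations per digit. This guarantee holds for every sensor placement satisfying Assumption 1.

## VIII. Conclusion

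The best rate that a step size schedule can guarantee for the method of [1] is $\lambda^{2/3}$. One explicit schedule attains it globally on every network. The exponent arises because three errors feed one another and consensus damps two of them.

These rates are asymptotic, and we have not optimized the transients. We have not proved the lower bound for every individual network, since the exceptional weights in Theorem 4(b) may depend on the schedule. Steps that differ between nodes, or that adapt to the objective, are also outside our lower bounds.

## Appendix A. Polynomials and plurisubharmonic functions

We use two classical inequalities [12]. Let $Q$ be a real polynomial of degree at most $n$, and let $\mathsf T_n$ be the Chebyshev polynomial. Remez's inequality states that, for $F\subseteq[0,R]$ of measure $|F|>0$,

$$\max_{[0,R]}|Q|\le\mathsf T_n(2R/|F|-1)\sup_F|Q|.$$

Bernstein's growth estimate implies that, for complex $\zeta$ and $t=|\zeta|/R$,

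$$|Q(\zeta)|\le\big(\sqrt{1+t}+\sqrt t\big)^{2n}\max_{[0,R]}|Q|\le\exp(2n\sqrt t)\max_{[0,R]}|Q|.$$

The following is a form of Leja's polynomial lemma.

**Lemma 8.** *Let $Q_k$ be real polynomials of degree at most $nk$, with $\limsup_k|Q_k(h)|^{1/k}\le G$ for almost every $h\in[0,R]$. Then*

$$\limsup_k\max_{[0,R]}|Q_k|^{1/k}\le G,\qquad\limsup_k|Q_k(\zeta)|^{1/k}\le G\exp\big(2n\sqrt{|\zeta|/R}\big).$$

*Proof.* Fix $G'>G$. The sets $F_m=\{h\in[0,R]:|Q_k(h)|\le mG'^k\text{ for all }k\}$ increase to a set of full measure. Apply Remez's inequality on $F_m$ and take $k$th roots. Let $k\to\infty$, then $m\to\infty$, then $G'\downarrow G$. This proves the first bound, and Bernstein's estimate gives the second. ∎

**Lemma 9.** *Let $\psi_k$ be plurisubharmonic and locally uniformly bounded above on a domain $U\subseteq\mathbb C^n$, and let $\psi=\limsup_k\psi_k$. Suppose that either (i) $U=\mathbb C^n$ and $\psi$ is bounded above, or (ii) $\psi$ attains its supremum in $U$. Then $\psi=\sup_U\psi$ at almost every point of $U\cap\mathbb R^n$.*

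*Proof.* We use three standard facts [13], [14]. The upper semicontinuous regularization $\psi^*$ is plurisubharmonic or identically $-\infty$. The set $\{\psi<\psi^*\}$ is pluripolar. A pluripolar set meets $\mathbb R^n$ in a set of measure zero. It remains to note that $\psi^*$ is constant, by Liouville's theorem in case (i) and by the maximum principle in case (ii). ∎

## Appendix B. Eigenvectors of weight matrices

**Lemma 10.** *If $W$ is vertex-transitive, every eigenvalue $\mu\ne1$ has a reciprocal eigenvector.*

*Proof.* The symmetries of $W$ preserve the eigenspace, so no coordinate vanishes identically on it. Grouping proportional coordinates, we can write there

$$\phi(u)=\sum_i\frac1{u_i}=\sum_{m=1}^n\frac{c_m}{\ell_m(u)},$$

with pairwise nonproportional linear forms $\ell_m$.

If $n=1$, the eigenspace is a line. By symmetry $|u_i|$ is constant, so $\phi(u)$ is a multiple of the conjugate of $\sum_iu_i=0$.

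Let $n\ge2$. The symmetries preserve $\phi$ and permute the hyperplanes $\{\ell_m=0\}$ transitively. Hence either all $c_m$ vanish, and we are done, or none does. In the latter case, $\phi\prod_m\ell_m$ is a nonconstant polynomial divisible by no $\ell_m$. By the Nullstellensatz, it has a zero outside these hyperplanes. ∎

**Lemma 11.** *In the notation of the proof of Theorem 4(b), one component $\Omega_0$ of $\Omega$ contains almost all of $\mathcal P$. It also contains a point at which $\mu\ne1$ and the eigenvector of $\mu$ is either reciprocal or, after relabeling the nodes, $u^\circ$.*

*Proof. Step 1: connectedness.* Let $\mathcal N\subseteq\mathcal P$ be the set where $L$ has a nonconstant real eigenvector $u$ with $b_e^\top u=0$ for some edge. We claim that this semialgebraic set has dimension less than $|E|$.

Fix the nonempty proper subset $F=\{e:b_e^\top u\ne0\}$, and let $n$ be the dimension of $\mathrm{span}\{b_e:e\in F\}$. The equation

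$$\sum_{e\in F}w_e(b_e^\top u)b_e=\nu u,\qquad\nu>0,$$

puts $u$ in this span. Some edge $e'\notin F$ meets an edge of $F$, so the condition $b_{e'}^\top u=0$ confines $u$ to a proper subspace of the span. The pairs $(u/\|u\|,\nu)$ thus form a set of dimension at most $n-1$. Each pair imposes $n$ independent linear conditions on $w$. This proves the claim.

Let $\Sigma\subseteq\mathcal P$ be the relatively closed semialgebraic set where $\lambda$ is a multiple eigenvalue. At a point of $\Sigma$, every edge $e$ admits an eigenvector for $\lambda$ with $b_e^\top u=0$. It remains an eigenvector when $w_e$ varies. If $\Sigma$ contained a piece of hypersurface, varying a transversal coordinate would produce an open subset of $\mathcal N$.

So $\Sigma$ has codimension at least two, and $\mathcal P\setminus\Sigma$ is connected and of full measure. It lies in one component $\Omega_0$. As $\Omega$ is open, $\Omega_0$ also contains every point of $\Omega$ in the closure of $\mathcal P$.

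Now choose a spanning tree and give all other edges weight zero.

*Step 2: the tree is not a star.* Choose an edge whose endpoints are not leaves. Consider the zero-sum vectors $u$ that are positive on one side of it and negative on the other, with $|u_i|$ strictly increasing away from it. They form a convex set. On this set $\sum_i1/u_i$ takes both signs, since the value at either endpoint can tend to zero while the other entries stay away from zero. Hence the set contains a reciprocal vector $u$.

For each tree edge $\{i,j\}$ with $u_i>u_j$, let $J$ be the side containing $i$, and set

$$w_{ij}=\nu\,\frac{\sum_{l\in J}u_l}{u_i-u_j}>0.$$

Then $Lu=\nu u$, since both vectors have the same sum over each such $J$ and over all nodes. For $y_i=u_i\xi_i$,

$$y^\top(L-\nu\mathbf I)y=\sum_{\{i,j\}}w_{ij}u_iu_j(\xi_i-\xi_j)^2.$$

Exactly one coefficient is negative, and differences along tree edges are independent. As in [15], $L-\nu\mathbf I$ therefore has one negative eigenvalue and one zero eigenvalue. Thus $\nu$ is the smallest positive eigenvalue of $L$, and it is simple. For small $\nu>0$, these weights lie in $\Omega_0$, with $\mu=1-\nu$.

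*Step 3: the tree is a star.* Give one edge $e$ weight $t$ and the others weight $s$. We follow the eigenvalues of $L$ on zero-sum vectors along a path in $\Omega$.

Start from $s=1/(2I)$ and $t=0$, which lies in $\Omega_0$. Decrease $t$ to $-T$, with $T$ large. One eigenvalue becomes negative and the others remain in $(0,1/2)$.

For $|t|=T$, one eigenvalue is $2t+O(1)$. The others are close to the eigenvalues of the compression of $L$ to $\{\mathbf 1,b_e\}^\perp$, which lie in $\{s,sI/2\}$. We can therefore rotate $t$ from $-T$ to $T$ in the complex plane, and then increase $s$ to $3/I$, without leaving $\Omega$.

Finally, decrease $t$ to $s$. The largest eigenvalue stays at least $3$ by monotonicity. The others stay positive, and at most $3/2$ by interlacing. At the end all weights of the star are equal, $\mu=-2$, and its eigenvector is $u^\circ$ with the center as node 1. ∎
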